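\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Explicit multipliers for a bilevel sweeping model of crowd motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Khalil, Mordukhovich, Nguyen and Pereira stated a maximum principle in Gamkrelidze's form for a crowd confined to $N$ moving disks. We prove it by writing the multipliers down, with no approximating problems, no penalization and no appeal to another maximum principle. We fix two points that the statement leaves open: the sweeping term of the Hamiltonian is continued outside the disks by its boundary formula, and the partial calmness moduli are taken positive, which is always possible. The proof is short because the stated nontriviality condition admits degenerate multipliers. A two-disk example shows that these can be the only multipliers, so that the statement becomes false if the state constraint multipliers must vanish at the final time. The example satisfies the standing assumptions, with the interiority assumption taken in the form given in a companion paper of Pereira and Khalil.
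\end{abstract}

\section{Introduction}

When a crowd is evacuated in groups, decisions are made at two levels. A coordinator moves the regions allotted to the groups, and each group spends as little effort as it can on staying in its region. The push of the moving boundary on a group is described by a sweeping process. This model was introduced in \cite{KP}, and necessary optimality conditions for it are the main result, Theorem 3.1, of \cite{source}. The aim of this article is to give a short and elementary proof of that theorem.

Let $B$ be the closed unit disk of $\R^2$ and $D=RB$. The horizon $T$ and the initial centers $y_0^1,\dots,y_0^N$ are given, as are compact sets $V^i\subset\R^2$, $U^i\subset\R^m$ and constants $M^i>0$. The upper level problem is
\begin{align*}
(P_H)\qquad &\text{Minimize } J_H=\tfrac12\textstyle\sum_i\|y^i(T)\|^2\\
\text{subject to }\ &\dot y^i=v^i\in V^i\ \text{a.e.},\quad y^i(0)=y_0^i,\quad \|y^i-y^j\|\ge 2R\ \ (i\ne j),\\
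&(x^i,u^i)\text{ solves }(P_L^i(y^i)),
\end{align*}
and the lower level problems are
\begin{align*}
(P_L^i(y^i))\qquad &\text{Minimize }\textstyle\int_0^T\|u^i\|^2\,dt\\
\text{subject to }\ &\dot x^i\in f^i(x^i,u^i)-N_D^{M^i}(x^i-y^i),\quad u^i\in U^i\quad\text{a.e.},\\
&x^i(t)\in D+y^i(t)\quad\text{for all }t\in[0,T].
\end{align*}
Here $N_D^M(z)=N_D(z)\cap MB$ is the truncated normal cone. The point $x^i(0)$ is chosen at the lower level. We call $(y,x,u)$ \emph{feasible} if it meets all the constraints of $(P_H)$, including lower level optimality, and a \emph{solution} if it also minimizes $J_H$.

The proof in \cite{source} is an outline. The only detailed version of its method that we know is in \cite{PK}, for a time-optimal problem with one disk. There the cone is approximated by Lipschitz maps and the subgradients of the approximating value functions are computed. Ekeland's principle, exact penalization and a nonsmooth maximum principle with state constraints are then applied, and a limit is taken. We need none of these steps.

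Our starting point is a known feature of Gamkrelidze's form. For a smooth system with a state constraint $g\le0$, the conditions are unchanged when the costate $q$ and the multiplier $\nu$ are replaced by $q+c\nabla g$ and $\nu+c$; see \cite{AKP,KaP}. This is why one normalizes $\nu$, or expresses nontriviality through $q-\nu\nabla g$ as in \cite{CKKP}. The theorem of \cite{source} does neither. We check that the shift of the zero multiplier is still a multiplier when the discontinuous sweeping term is present. A separate argument handles the one case in which this multiplier fails the nontriviality condition.

The multipliers so obtained say nothing about upper level optimality. It is therefore natural to ask whether a longer proof could always supply better ones, and our example shows that it could not. A different degeneracy of state-constrained maximum principles is studied in \cite{AA}. A failure of the conventional maximum principle for another class of sweeping problems appears in \cite[Example 5.4]{HM}.

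\medskip
\noindent{\bf Notation.} We write $r^+=\max\{r,0\}$, $\nu\diamond z=(\nu^iz^i)_{i=1}^N$, and
\[
z^i=x^i-y^i,\qquad n^{ij}=\frac{y^i-y^j}{\|y^i-y^j\|},\qquad d^{ij}=\frac{\partial n^{ij}}{\partial y^i}=\frac{I-n^{ij}(n^{ij})^T}{\|y^i-y^j\|}.
\]
The limiting subdifferential $\partial\phi(w)$ is that of \cite{M}. It consists of the limits of vectors $\xi_k$ for which there are $w_k\to w$ with $\phi(w_k)\to\phi(w)$, and $\varepsilon_k\downarrow0$, such that
\begin{equation}\label{sub}
\phi(w')\ge\phi(w_k)+\la\xi_k,w'-w_k\ra-\varepsilon_k\|w'-w_k\|\quad\text{for all $w'$ near $w_k$}.
\end{equation}
It is contained in the Clarke subdifferential $\partial^C\phi(w)$. By \eqref{sub}, adding to $\phi$ a function strictly differentiable at $w$ translates $\partial\phi(w)$ by the gradient of that function.

Section \ref{sec:ass} lists the assumptions, Section \ref{sec:nco} states the optimality conditions, and Section \ref{sec:proof} proves them. Section \ref{sec:ex} contains the example, on which the proof does not depend. Section \ref{sec:con} concludes.

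\section{Assumptions}\label{sec:ass}

The assumptions of \cite{source} are the following, for each $i$. Our proof uses only the first.
\begin{itemize}
\item[H1] $f^i$ is Borel measurable in $u$, $L$-Lipschitz in $x$, and $\|f^i\|\le C$ on $\R^2\times U^i$. As in \cite{PK}, $L$ does not depend on $u$.
\item[H2] Each set $f^i(x,U^i)$ is closed and convex.
\item[H3] $U^i$ and $V^i$ are convex as well as compact.
\item[H4] For some $\beta>0$, each set $f^i(x,U^i)$ contains $\beta B$.
\item[H5] At points $x$ of contact with the boundary, and for unit normals $\zeta$,
\[
\min_{u\in U^i}\la\zeta,f^i(x,u)\ra-\max_{v\in V^i}\la\zeta,v\ra<M^i<\max_{u\in U^i}\la\zeta,f^i(x,u)\ra-\min_{v\in V^i}\la\zeta,v\ra.
\]
\item[H6] For feasible $y$ the lower level has solutions, and each is interior to the solution set.
\item[H7] (Partial calmness.) Let $\varphi^i(v^i)$ be the optimal value of $(P_L^i(y^i))$, and $J_H^*$ that of $(P_H)$. There are $\rho^i\ge0$ such that every process obeying the dynamics and the control and state constraints satisfies
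\[
J_H-J_H^*+\sum_i\rho^i\Big(\int_0^T\|u^i\|^2dt-\varphi^i(v^i)\Big)\ge0.
\]
\end{itemize}
The brackets in H7 are nonnegative, so the moduli $\rho^i$ can be increased at will. In particular, they can be taken positive.

No topology is specified in H6. In the norm of $AC\times L^\infty$ the solution set has empty interior, since its velocities are uniformly bounded. For the example we therefore use the form of H6 given in \cite{PK}: the solution is not isolated among the processes obeying the dynamics and the control and state constraints.

\section{Necessary optimality conditions}\label{sec:nco}

For multipliers $q_H^i,q_L^i\in\R^2$ and $\nu_L^i\ge0$, $\nu_H^{ij}=\nu_H^{ji}\ge0$, introduce the abbreviations
\begin{equation}\label{Q}
Q_L^i=q_L^i-\nu_L^iz^i,\qquad Q_H^i=q_H^i+\nu_L^iz^i+\sum_{j\ne i}\nu_H^{ij}n^{ij}.
\end{equation}
The Hamiltonian of \cite{source} is then
\[
H_H=\sum_i\Big(\la Q_H^i,v^i\ra+\la Q_L^i,f^i(x^i,u^i)\ra-\alpha^i\|u^i\|^2\Big)+\sigma,\qquad \sigma=\sum_i\sigma^i(z^i,q_L^i,\nu_L^i),
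\]
where $\sigma^i(z,q,\nu)=\sup\{\la q-\nu z,\xi\ra:\xi\in-N_D^{M^i}(z)\}$ for $z\in D$. With $a^i=M^i/R$, this gives
\begin{equation}\label{sigma}
\sigma^i(z,q,\nu)=\begin{cases}0,&\|z\|<R,\\ a^i\la\nu z-q,z\ra^+,&\|z\|\ge R,\end{cases}
\end{equation}
on $D$. Subgradients at the boundary also involve the values outside $D$, and \emph{we define these by \eqref{sigma} too}. This is the continuation produced by the approximation scheme of \cite[(18)]{PK}, whose coefficients $\min\{a^i,\gamma e^{\gamma(\|z\|^2-R^2)/2}\}$ tend, as $\gamma\to\infty$, to $0$ for $\|z\|<R$ and to $a^i$ for $\|z\|\ge R$. Other continuations are treated in Proposition \ref{prop:two} and Remark \ref{rem:conv}.

\begin{theorem}\label{thm}
Assume H1, and let $\sigma^i$ be given by \eqref{sigma}. Let $(y^*,x^*,u^*)$ be feasible, with $v^*=\dot y^*$ and $f^*=f(x^*,u^*)$. Let $\rho^i\ge0$ be any numbers, all positive if $x^*\equiv y^*$. Then there are $\lambda\in[0,1]$, $\alpha^i=\lambda\rho^i$, absolutely continuous $q_H,q_L$, and nonnegative nonincreasing $\nu_H,\nu_L$, with $\nu_H^{ij}$ constant where $\|y^{i*}-y^{j*}\|>2R$ and $\nu_L^i$ constant where $\|z^{i*}\|<R$, such that the following hold along the process.
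\begin{itemize}
\item[1.] Nontriviality: $\|(q_H,q_L)\|_{L^\infty}+\|(\nu_H,\nu_L)\|_{TV}+\lambda+|\alpha|\ne0$, where $\|\cdot\|_{TV}$ is the total variation.
\item[2.] Adjoint inclusions: almost everywhere,
\begin{equation}\label{adjH}
-\dot q_L\in\partial_xH_H,\qquad -\dot q_H\in\partial_yH_H,
\end{equation}
and, in expanded form with the same right-hand sides,
\begin{equation}\label{adjE}
\begin{aligned}
-\dot q_L&\in\partial_x\la Q_L,f\ra+\nu_L\diamond v^*+\partial_x\sigma,\\
-\dot q_H&\in\nu_L\diamond(f^*-v^*)+\partial_y\sigma+\Big(\sum_{j\ne i}\nu_H^{ij}d^{ij}v^{i*}\Big)_{i=1}^N.
\end{aligned}
\end{equation}
\item[3.] Boundary conditions: $Q_L^i(0)\in N_D(z^{i*}(0))$, $\ Q_L(T)=0$, $\ Q_H(T)=-\lambda y^*(T)$.
\item[4.] Lower level control: for a.e.\ $t$, $u^*(t)$ maximizes $\sum_i\big(\la Q_L^i,f^i(x^{i*},u^i)\ra-\alpha^i\|u^i\|^2\big)$ over $\prod_iU^i$.
\item[5.] Upper level control: for each $i$ there is $\zeta^i\in S^i$ with $Q_H^i\in\alpha^i\zeta^i-N_{V^i}(v^{i*})$ a.e.
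\end{itemize}
Here $S^i$, denoted by $\partial^C_{v^i}\varphi^i(v^{i*})$ in \cite{source}, is defined as follows. Let $P_L^i,P_H^i$ be the expressions \eqref{Q} with $(p,\mu)$ in place of $(q,\nu)$, and put
\[
H_L^i=\la P_H^i,v^i\ra+\sigma^i(z^i,p_L^i,\mu_L^i)+\sup_{u\in U^i}\big\{\la P_L^i,f^i(x^i,u)\ra-\bar\lambda^i\|u\|^2\big\}.
\]
Then $S^i$ is the closed convex hull of the set of $\zeta\in L^2([0,T];\R^2)$ such that, along some solution $x^i$ of $(P_L^i(y^{i*}))$, there are absolutely continuous $p_H^i,p_L^i$, nonnegative functions $\mu_H^{ij},\mu_L^i$ and a number $\bar\lambda^i\ge0$ with:
\begin{itemize}
\item[a)] $\|(p_H^i,p_L^i)\|_{L^\infty}+\|(\mu_H^{ij},\mu_L^i)\|_{TV}+\bar\lambda^i\ne0$;
\item[b)] $\mu_H^{ij},\mu_L^i$ are nonincreasing, and constant where the corresponding constraints are inactive;
\item[c)] $(\dot y^{i*},\dot x^i,-\dot p_H^i,-\dot p_L^i)\in\partial^C_{(p_H^i,p_L^i,y^i,x^i)}H_L^i$ a.e.;
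\item[d)] $\bar\lambda^i\zeta+P_H^i\in-N_{V^i}(v^{i*})$ a.e.;
\item[e)] $P_L^i(0)\in N_D(z^i(0))$ and $P_L^i(T)=P_H^i(T)=0$.
\end{itemize}
\end{theorem}

Applied to a solution under H1--H7, with positive moduli from H7, this is Theorem 3.1 of \cite{source}.

We have kept the formulas of \cite{source}, although two of them appear to contain slips. Differentiating $H_H$ gives $d^{ij}(v^{i*}-v^{j*})$ where \eqref{adjE} has $d^{ij}v^{i*}$, and maximization over $v$ would give the right-hand side of condition 5 the opposite sign. Our proof is unaffected by either correction, since it has $\nu_H=0$, uses only the element $0$ of each normal cone, and shows that $S^i$ is the whole space.

For two or more disks, the Hamiltonian form of the conditions needs neither the continuation \eqref{sigma} nor positive moduli.

\begin{proposition}\label{prop:two}
Let $N\ge2$, and give $\sigma^i$ arbitrary values in $[-\infty,\infty]$ outside $D$. Every feasible process has multipliers with $\lambda=0$, $\alpha=0$ and constant $\nu_H,\nu_L$ that satisfy conditions 1, 3, 4, the inclusions \eqref{adjH}, and condition 5 with its zero term omitted, that is, $Q_H^i\in-N_{V^i}(v^{i*})$.
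\end{proposition}

\section{Proof of the optimality conditions}\label{sec:proof}

We use two observations. First, along any process admissible for $(P_L^i(y^i))$, for a.e.\ $t$,
\begin{equation}\label{dyn}
\dot z^i=f^i(x^i,u^i)-v^i-\kappa^iz^i,\qquad 0\le\kappa^i\le a^i,\qquad \kappa^i=0\ \text{ if }\|z^i\|<R.
\end{equation}
Second, let $A$ be affine with $A(w)=0$, and let $F$ be Lipschitz near $w$. Then
\begin{equation}\label{prod}
\la A,F\ra\text{ is strictly differentiable at $w$, with the same gradient as }\la A,F(w)\ra.
\end{equation}
Indeed, the difference of these two functions has Lipschitz constant $O(\delta)$ on the $\delta$-ball about $w$.

\begin{proof}[Proof of Theorem \ref{thm}]
In the first two steps we fix $i$ and omit it.

\medskip
\noindent\emph{Step 1. If $x^*\equiv y^*$, then $u^*(t)$ has least norm in $U$ for a.e.\ $t$, and $(P_L(y^*))$ has another solution with $z\not\equiv0$.}

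Here $\dot x^*=f(x^*,u^*)$. Let $u$ be a control equal to $u^*$ outside a measurable set $E$, and solve $\dot x=f(x,u)$, $x(0)=x_0$. Gronwall's inequality gives
\[
\|x-y^*\|_{L^\infty}\le\big(\|x_0-y_0\|+2C|E|\big)e^{LT}.
\]
So $(x,u)$ is admissible when $\|x_0-y_0\|$ and $|E|$ are small. If $u^*$ failed to have least norm on a set of positive measure, replacing it by a point of least norm on a small part of that set would lower the cost. This proves the first claim. For the second, take $E=\emptyset$ and $x_0\ne y_0$, which leaves the cost unchanged.

\medskip
\noindent\emph{Step 2. $S=L^2([0,T];\R^2)$.}

By Step 1, $(P_L(y^*))$ always has a solution $(x,u)$ with $z=x-y^*\not\equiv0$. Take
\[
\bar\lambda=0,\qquad\mu_H=0,\qquad\mu_L=1,\qquad p_L=z,\qquad p_H=-z.
\]
Then $P_L=P_H=0$ along the process, so a), b), d) and e) hold for every $\zeta$.

To check c), fix a time at which \eqref{dyn} holds, and mark the values at that time by bars. Put
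\[
G(p_H,p_L,y,x)=\la p_H+z,\bar v\ra+\la p_L-z,f(x,\bar u)-\bar\kappa z\ra,\qquad w_s=(-s\bar z,\,s\bar z,\,\bar y,\,\bar y+s\bar z).
\]
Both $G$ and $H_L$ vanish at $w_s$ for $s\ge1$. For $s>1$ we have $H_L\ge G$ near $w_s$ by \eqref{sigma}, since either $\bar\kappa=0$ or $\|s\bar z\|>R$. By \eqref{prod},
\[
\nabla G(w_s)=(\bar v,\,F_s,\,F_s-\bar v,\,\bar v-F_s),\qquad F_s=f(\bar y+s\bar z,\bar u)-\bar\kappa s\bar z.
\]
This vector therefore satisfies \eqref{sub} for $H_L$ at $w_s$, with any $\varepsilon>0$. As $s\downarrow1$ it tends to $(\dot y^*,\dot x,\dot z,-\dot z)$, which thus lies in $\partial H_L(w_1)\subset\partial^CH_L(w_1)$. This is c).

\medskip
\noindent\emph{Step 3. The case $z^*\not\equiv0$.} Take
\[
\lambda=0,\qquad\alpha=0,\qquad\nu_H=0,\qquad\nu_L^i=1,\qquad q_L=z^*,\qquad q_H=-z^*.
\]
Condition 1 holds because $q_L\not\equiv0$. Since $Q_L=Q_H=0$ along the process and $S^i\ne\emptyset$, conditions 3, 4 and 5 hold.

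For condition 2, fix a time at which \eqref{dyn} holds. We claim that
\begin{equation}\label{key}
\sigma^i(z,z^{i*},1)\ge\kappa^i\la z^{i*},z-z^{i*}\ra\qquad\text{for all }z\in\R^2.
\end{equation}
This is clear if $\kappa^i=0$. Otherwise $\|z^{i*}\|=R$, so the right side is negative for $\|z\|<R$. For $\|z\|\ge R$ the left side is at least $\kappa^i\la z,z-z^{i*}\ra$, which exceeds the right side by $\kappa^i\|z-z^{i*}\|^2$.

Both sides of \eqref{key} vanish at $z^{i*}$. Hence $\kappa\diamond z^*\in\partial_x\sigma$ and $-\kappa\diamond z^*\in\partial_y\sigma$. By \eqref{prod}, the right-hand sides in both \eqref{adjH} and \eqref{adjE} are
\[
v^*-f^*+\partial_x\sigma\qquad\text{and}\qquad f^*-v^*+\partial_y\sigma.
\]
By \eqref{dyn}, they contain $-\dot z^*=-\dot q_L$ and $\dot z^*=-\dot q_H$, respectively.

\medskip
\noindent\emph{Step 4. The case $z^*\equiv0$.} Take
\[
\lambda=1,\qquad\alpha=\rho,\qquad\nu_H=0,\qquad\nu_L=0,\qquad q_L=0,\qquad q_H\equiv-y^*(T).
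\]
Then $\sigma\equiv0$ and $H_H$ does not depend on $(x,y)$, so conditions 1, 2 and 3 hold. Condition 4 follows from Step 1. By Step 2, condition 5 holds with $\zeta^i=-y^{i*}(T)/\rho^i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Take $\nu_H^{12}=\nu_H^{21}=1$ and $q_H^2=-q_H^1=n^{12}$, evaluated along $y^*$, and let all other multipliers vanish. Then $q_H\ne0$ and $Q_L=Q_H=0$, which gives conditions 1, 3, 4 and 5.

Where all $z^i\in D$, we have $H_H=\la q_H,v^*\ra+\la n^{12},v^{1*}-v^{2*}\ra$. The reference point is a limit of points with all $\|z^i\|<R$, whether we vary $x$ alone or $y$ alone. So the partial gradients of this smooth function belong to $\partial_xH_H$ and $\partial_yH_H$. The gradient in $y^1$ is $d^{12}(v^{1*}-v^{2*})=\dot n^{12}=-\dot q_H^1$. The gradient in $y^2$ is its negative, $-\dot q_H^2$, and the others vanish. This is \eqref{adjH}.
\end{proof}

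\section{Crowd motion example}\label{sec:ex}

We now show that degenerate multipliers cannot be avoided. In the example a population is pushed by the rear of its disk. It needs no effort until $t=2$, and from then on its top speed limits the speed of the disk. An informative costate would have to become nonzero after $t=2$, and the monotonicity of $\nu_L$ prevents this.

\medskip
\noindent{\bf Data.} Let $N=2$, $R=1$, $T=3$, $M^i=2$ and $e=(1,0)$. We describe the first disk and omit its index; subscripts on $x$ denote coordinates. Let $y_0=-40e$, $V=\{ce:|c|\le10\}$, $U=20B$, and
\begin{gather*}
k(x)=\sqrt{\max\{1-x_2^2,\,9/16\}},\qquad h(x)=x_1+k(x),\qquad \omega(r)=\max\{-1,\min\{1,-20-r\}\},\\
g(x)=k(x)\big(10+\omega(h(x))\big)-2,\qquad b(x)=g(x)-|\omega(h(x))|.
\end{gather*}
Let $f(x,u)$ be the point of $g(x)B$ nearest to $b(x)e+u$. The functions $g,b$ are Lipschitz, with $19/4\le g\le9$ and $0<b\le g$. Thus $f$ is bounded and Lipschitz, $f(x,U)=g(x)B$, and H1--H5 hold.

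The data of the second disk are obtained by rotating everything through $\pi/2$. The centers stay on the two axes, at distance at least $10$ from the origin. So the disks never touch, and the problem splits into two copies.

Define $s^*$ by $\dot s^*=10+\min\{\omega(s^*),0\}$, $s^*(0)=-40$, and put
\[
y^*=s^*e,\qquad x^*=y^*-e,\qquad u^*=(-\omega(s^*))^+e.
\]
Then $h(x^*)=s^*$ and $s^*(2)=-20$. For $t<2$ we have $u^*=0$, $f^*=8e$ and $b=8<g$. For $t>2$ we have $u^*\ne0$, $f^*=ge$ and $9\le\dot s^*<10$. At all times $z^*=-e$, $u^*=f^*-be$ and $v^*-f^*=2e$, so \eqref{dyn} holds with $\kappa=2$.

\medskip
\noindent{\bf Optimality.} Let $y=se$ and $(x,u)$ obey the dynamics and constraints, and set $\eta=h(x)$. The constraint $\|z\|\le1$ gives $s\le\eta\le s+2$. We claim that, almost everywhere,
\begin{equation}\label{speed}
\dot\eta\le\frac{\|f\|+2}{k}\le10+\omega(\eta),\qquad\text{and}\qquad\dot\eta\le9\ \text{ where }\eta>s.
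\end{equation}
The second inequality is just $\|f\|\le g$. Where $k(x(t))$ takes its minimum value $3/4$, its derivative vanishes a.e. There $\dot\eta=\dot x_1\le\|f\|+2\le33/4$, and the claim follows.

Where $k>3/4$ we have $\nabla h=(1,-x_2/k)$, of norm $1/k$, which gives the first inequality. If also $\eta>s$, then either $\|z\|<1$ and $\kappa=0$, or $z=(k,x_2)$ and $\la\nabla h,z\ra=(2k^2-1)/k>0$. In both cases $\dot\eta\le g/k\le9$. This proves \eqref{speed}.

The function $\eta(t)+40-10t$ starts at a value at most $2$. Where it is positive we have $\eta>s$, so its derivative there is at most $-1$. Hence $\eta(2)\le-20=s^*(2)$. On $[2,3]$ we have $\dot s^*=10+\omega(s^*)$ with $\omega$ nonincreasing, so \eqref{speed} yields
\[
s\le\eta\le s^*<0\qquad\text{on }[2,3].
\]
Thus no process ends closer to the origin than $y^*$.

If $s=s^*$, then $\eta=s^*$ on $[2,3]$, and \eqref{speed} forces $\|f\|=g$ a.e.\ there. Hence $\|be+u\|\ge g$, and so $\|u\|\ge g-b=\|u^*\|$. Since $u^*=0$ on $[0,2]$, the pair $(x^*,u^*)$ solves the lower level problem.

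So the process is a solution, and H7 holds for every $\rho^i\ge0$. The controls $u^*+\varepsilon\mathbf 1_{[2,3]}e$, for small $\varepsilon>0$, produce the same trajectory. Thus H6 holds in the form of \cite{PK}.

\begin{proposition}\label{prop:ex}
For this solution and any $\rho^i\ge0$, consider multipliers as in Theorem \ref{thm} that satisfy \eqref{adjH} or \eqref{adjE}, conditions 3 and 4, and condition 5 with either sign. Then $\lambda=0$, $\alpha=0$, the functions $\nu_H,\nu_L$ are constant, and $q_L=\nu_L\diamond z^*$. If also $\nu_H(T)=0$ and $\nu_L(T)=0$, then all the multipliers vanish.
\end{proposition}

\begin{proof}
The function $\nu_H$ is constant because the disks never touch. We argue for the first disk; the second is treated in the same way.

Test condition 4 with $u=\xi-be$, $\xi\in gB$, for which $f=\xi$. This gives $Q_L-2\alpha u^*\in N_{gB}(f^*)$. With $r=\la Q_L,e\ra=\la q_L,e\ra+\nu_L$, we get, almost everywhere,
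\begin{equation}\label{r}
Q_L=re,\qquad r=0\ \text{ on }(0,2),\qquad r\ge2\alpha\|u^*\|\ \text{ on }(2,3).
\end{equation}

Put $\psi(z)=2\la\nu_Lz-q_L,z\ra$, so that $\nabla\psi(z^*)=-2(\nu_Le+Q_L)$. The function $\sigma^1$ vanishes near points with $\|z\|<1$, and at all other points $\psi^+$ touches it from above. So an inequality \eqref{sub} in the variable $x^1$ stays true when $\sigma^1$ is replaced by $0$ in the first case, or by $\psi^+$ in the second. Apply \eqref{prod} and the rule $\partial(\phi_1+\phi_2)\subset\partial\phi_1+\partial\phi_2$ for locally Lipschitz functions \cite{M}. Either form of the adjoint inclusion then gives
\[
-\dot q_L=\chi+\nu_L(v^*-f^*)+\theta\nabla\psi(z^*),\qquad\|\chi\|\le L\|Q_L\|,\quad\theta\in[0,1],
\]
that is,
\begin{equation}\label{qdot}
\dot q_L=-\chi+2\theta Q_L-2(1-\theta)\nu_Le.
\end{equation}

Choose $\tau<2$ with $r(\tau)=0$. Since $\nu_L$ is nonnegative and nonincreasing, \eqref{r} and \eqref{qdot} give $r(t)\le(L+2)\int_\tau^tr$ for $t\ge\tau$. By Gronwall's inequality $Q_L=0$ a.e., and then $\alpha=0$ by \eqref{r}.

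Now \eqref{qdot} shows that $-\la q_L,e\ra$ is nondecreasing. It equals the nonincreasing function $\nu_L$ a.e. So $\nu_L$ is a constant $c$ on $(0,3)$, and $q_L\equiv-ce$. Condition 3 gives $\nu_L(3)=c$ and $\nu_L(0)\le c$, whence $\nu_L\equiv c$.

It follows that $Q_H$ is continuous. On $(2,3)$ we have $N_V(v^*)=e^\perp$, so condition 5 gives $\la Q_H,e\ra=0$ there. At $t=3$ this reads $\lambda s^*(3)=0$, so $\lambda=0$.

Finally, if all the constants $\nu_H,\nu_L$ vanish, then $q_L=0$, $\dot q_H=0$ and $q_H(3)=0$.
\end{proof}

\begin{remark}\label{rem:conv}
The two conventions of Theorem \ref{thm} cannot simply be dropped.

(i) Suppose $\sigma^i$ is set equal to $0$ or to $-\infty$ outside $D$, as a literal reading of \cite[(6)]{PK} or of a supremum over the empty set would suggest. Then \eqref{sub} gives $\partial_x\sigma,\partial_y\sigma\subset\{0\}$, so the sweeping term contributes nothing to \eqref{adjE}. In the example, multipliers satisfying \eqref{adjE} and conditions 3--5 then obey \eqref{qdot} with $\theta=0$. The proof above gives $\lambda=0$, $\nu_L=0$ and $q_L=0$. Moreover $\dot Q_H^1=-\nu_H^{12}d^{12}v^{2*}$, while $\la d^{12}v^{2*},e\ra\ne0$ and $\la Q_H^1,e\ra=0$ on $(2,3)$. Hence $\nu_H=0$, and condition 1 fails. Under these readings one must use \eqref{adjH} alone, and Proposition \ref{prop:two} applies.

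(ii) Let $N=R=M=T=1$, $f=e+u$, $U=2B$, $V=B$ and $y_0=-2e$. Then $x^*=y^*=(t-2)e$, $u^*=0$ is a solution. Here $\nu_L$ is constant, and conditions 2 and 3 give $q_L=0$ and $q_H=\lambda e$. With $\rho=0$, condition 5 reads $\lambda e\in-N_B(e)$. So $\lambda=0$ and condition 1 fails. With the sign printed in \cite{source}, a positive modulus is therefore needed here.
\end{remark}

\section{Conclusion}\label{sec:con}

With the sweeping term continued by \eqref{sigma} and the calmness moduli taken positive, the optimality conditions of \cite{source} follow from two explicit choices of multipliers. They require only H1 and hold at every feasible process, so they do not distinguish solutions from other feasible processes.

The normalization $\nu_H(T)=\nu_L(T)=0$ is not part of the theorem in \cite{source}, although the example there invokes it. Proposition \ref{prop:ex} shows that it cannot be added under H1--H5, H7 and the form of H6 in \cite{PK}. An informative maximum principle for this model must therefore change the hypotheses or the conclusions. The example points to the monotonicity of $\nu_L$ as the first conclusion to reconsider.

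\end{document}
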